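# On the facets of the generalized stable set polytope for claw-free graphs

Claude

*Autonomous unpublished manuscript*

**Abstract:** Nakamura and Tamura showed that the polynomial solvability of the maximum weight stable set problem for claw-free graphs carries over to bidirected graphs. We show that the simplicity of the facets does not carry over, even at stability number two. For an undirected graph with $n$ vertices and stability number two, the facet coefficients are at most $2$ in absolute value and the Chvátal rank is $O(\log n)$. For claw-free bidirected graphs with stability number two, every integer vector occurs among the coefficients of a facet, the largest possible coefficient is $2^{\Theta(n)}$, and the Chvátal rank can be $\Omega(n)$.

## 1 Introduction

Let $V$ be a set of $n$ vertices and let $w\in\mathbb R^V$. The *generalized stable set problem* is the integer program

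$$
\text{[GSSP]}\quad \text{maximize } w\cdot x\quad\text{subject to}\quad
\begin{array}{ll}
x_i+x_j\le 1 & \text{for } (i,j)\in E^{++},\\
x_i+x_j\ge 1 & \text{for } (i,j)\in E^{--},\\
x_i\le x_j & \text{for } (i,j)\in E^{+-},\\
x_i\in\{0,1\} & \text{for } i\in V.
\end{array}
$$

Its constraints form a *bidirected graph* $G$, whose edges carry a sign at each end. The three lines give $(+,+)$-edges, $(-,-)$-edges, and $(+,-)$-edges with the minus sign at $j$. A feasible vector, or the set of vertices that it represents, is a *solution* of $G$. We write $P(G)$ for the convex hull of the solutions. An undirected graph is regarded as having only $(+,+)$-edges, so that $P(G)$ is then its stable set polytope.

We call $G$ *closed* if it has no loops or parallel edges and is *transitive*. Transitivity means that two edges $(i,j)$ and $(j,k)$ with opposite signs at $j$ are always accompanied by an edge $(i,k)$ having their signs at $i$ and $k$. Forgetting the signs gives the *underlying graph* $\underline G$, whose stability number we denote by $\alpha(G)$. A closed graph is *claw-free* if $\underline G$ has no induced $K_{1,3}$. In particular, every closed graph with $\alpha(G)\le2$ is claw-free.

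Nakamura and Tamura [11] extended Minty's algorithm [9] (see also the correction in [12]) and solved the GSSP for claw-free bidirected graphs in polynomial time. It is natural to ask for a polyhedral counterpart. There is one for perfect graphs: Sewell [15] proved that if $G$ is closed and $\underline G$ is perfect, then $P(G)$ is described by signed versions of the clique inequalities, as conjectured by Johnson and Padberg [7].

Much is known about facets in the undirected claw-free case. Giles and Trotter [5] found facets with arbitrarily large consecutive coefficients. Eisenbrand, Oriolo, Stauffer and Ventura [4] proved that two consecutive nonzero coefficients suffice for quasi-line graphs. Pêcher and Wagler [13] found facets with arbitrarily many different coefficients at stability number three. At stability number two, a theorem of Cook gives a complete description with coefficients $0$, $1$ and $2$, apart from nonnegativity (see [8]). We know of no earlier claw-free example, undirected or bidirected, with coefficients superpolynomial in $n$.

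Our aim is to show that already Cook's theorem has no bidirected counterpart. We prove the following for closed graphs with $\alpha(G)\le 2$.

- Every integer vector occurs among the coefficients of a facet, in a graph whose number of vertices is linear in the binary length of the vector (Theorem 3.4).
- The largest facet coefficient over such graphs with at most $n$ vertices is $2^{\Theta(n)}$ (Theorem 4.1). For arbitrary 0/1-polytopes the corresponding quantity is $2^{\Theta(n\log n)}$ [1].
- For infinitely many $n$, some such graph needs $\Omega(n)$ rounds of Chvátal cuts. This holds even if we start from all valid inequalities with integer coefficients of absolute value at most $2^{n/18}$ (Theorem 5.1). The underlying graph needs only $O(\log n)$ rounds.

These graphs have only $O(n^2)$ solutions, so optimizing over them is easy. The obstruction concerns their linear description. Our construction also shows that the analogue of weighted coloring becomes NP-complete (Proposition 3.5).

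The description of facets by extreme superadditive functions in Section 3 is in the spirit of Gomory's group polyhedra [6]. Encoding linear systems by triples and repeated doubling is familiar from De Loera and Onn [3]. What is new there is a way to realize such systems by a graph that is both transitive and claw-free.

## 2 Pure bidirected graphs and their polytopes

We write $x(S)=\sum_{v\in S}x_v$, and $\chi^S$ for the incidence vector of $S$. *Reflection* at a vertex $v$ reverses all signs at $v$, which amounts to substituting $1-x_v$ for $x_v$. It preserves closedness and the underlying graph, and it changes only the sign of the coefficient of $v$ on the left side of an inequality. A graph without $(-,-)$-edges is *pure*. Every closed graph can be made pure by reflections ([7]; see [11, Section 2]).

In a pure closed graph, write $u\preceq v$ if $u=v$ or if there is a $(+,-)$-edge expressing $x_v\le x_u$. This is a partial order. Put $D(v)=\{u\mid u\preceq v\}$. The solutions are exactly the downward closed sets that contain no $(+,+)$-edge.

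**Lemma 2.1.** *Let $G$ be pure and closed. Then each $D(v)$ is a solution, and $P(G)$ is full-dimensional. If $\alpha(G)\le2$, no solution contains three pairwise incomparable vertices.*

*Proof.* A $(+,+)$-edge inside $D(v)$ would give, by transitivity, a loop at $v$ or two parallel edges at $v$. Hence $D(v)$ is a solution. The empty set and the $n$ sets $D(v)$ have affinely independent incidence vectors. Finally, two incomparable vertices of a solution are nonadjacent. ∎

Thus each facet of the polytope of a closed graph has a unique inequality $w\cdot x\le\delta$ in which the entries of $w$ are coprime integers. We call these entries the *coefficients* of the facet.

The *Chvátal closure* of a polyhedron $R$ consists of the points satisfying $w\cdot x\le\lfloor\beta\rfloor$ whenever $w$ is integral and $w\cdot x\le\beta$ is valid for $R$. Taking the closure once is one *round*. The *Chvátal rank* of $G$ is the number of rounds needed to obtain $P(G)$ from the edge inequalities and the bounds $0\le x\le1$. For comparison, we record the undirected case.

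**Lemma 2.2** (Cook; see [8]). *Let $H$ be undirected with $\alpha(H)\le2$. Then $P(H)$ is described by $x\ge0$ and the inequalities*

$$2x(K)+x(U)\le2,$$

*where $K$ is a clique, possibly empty, and $U$ is a set of vertices outside $K$ adjacent to every vertex of $K$.*

**Lemma 2.3.** *An undirected graph with $n$ vertices and stability number at most two has Chvátal rank $O(\log n)$.*

*Proof.* Suppose that all clique inequalities on at most $q\ge2$ vertices have been derived. For a clique with $q<|K|<2q$, averaging gives $x(K)\le|K|/q<2$, so one more round gives $x(K)\le1$. Hence $O(\log n)$ rounds give all clique inequalities.

If $|U|\le3$, then $U$ is a union of two cliques, and the inequality of Lemma 2.2 is a sum of two clique inequalities. Suppose that these inequalities have been derived for $|U|\le q$, where $q\ge3$. For $q<|U|<3q/2$, averaging over the $q$-subsets of $U$ and using $x\ge0$ gives

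$$2x(K)+x(U)\le 2|U|/q<3.$$

One more round lowers the right side to $2$. So $O(\log n)$ further rounds suffice. ∎

This order of growth is attained [2].

## 3 A basic construction for prescribing facets

Let $d\ge1$, and let $\mathcal T$ be a nonempty set of triples from $\{0,\dots,d\}^3$. The bidirected graph $G(\mathcal T)$ has the $3d+2+2|\mathcal T|$ vertices

$$a_0,\dots,a_d,\qquad b_0,\dots,b_d,\qquad z_1,\dots,z_d,\qquad u_t,v_t\quad(t\in\mathcal T).$$

There is no vertex $z_0$. For each $t=(i,j,k)\in\mathcal T$ we prescribe the following.

- The pairs $a_iu_t$, $u_tv_t$ and $v_tb_j$ are nonadjacent.
- If $k\ge1$, the pairs $a_iz_k$ and $b_jz_k$ are nonadjacent.
- If $k\ge1$, each of $u_t,v_t$ is joined to $z_k$ by a $(+,-)$-edge with the minus sign at $z_k$.

All remaining pairs of distinct vertices are joined by $(+,+)$-edges. In particular, the vertex set is partitioned into three cliques of $(+,+)$-edges:

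$$K_1=\{a_0,\dots,a_d\}\cup\{v_t\mid t\in\mathcal T\},\qquad K_2=\{b_0,\dots,b_d\}\cup\{u_t\mid t\in\mathcal T\},\qquad Z=\{z_1,\dots,z_d\}.$$

**Lemma 3.1.** *The graph $G(\mathcal T)$ is pure and closed, and its stability number is two. The solutions meeting both $K_1$ and $K_2$ are*

$$A_t=\{a_i,u_t,z_k\},\qquad M_t=\{u_t,v_t,z_k\},\qquad B_t=\{v_t,b_j,z_k\}$$

*for $t=(i,j,k)\in\mathcal T$, with $z_k$ omitted when $k=0$. Every other solution has at most two vertices.*

*Proof.* Minus signs occur only in $Z$. To check transitivity, take $t=(i,j,k)$ with $k\ge1$, a vertex $y\in\{u_t,v_t\}$, and an edge $z_ky'$ with a plus sign at $z_k$. This is a $(+,+)$-edge, so $y'\notin\{a_i,b_j,u_t,v_t,z_k\}$. But $y$ is joined by a $(+,+)$-edge to every vertex outside this set. Hence the graph is closed.

The two nonneighbors of $u_t$ are adjacent to each other, and the same holds for $v_t$. The other vertices are covered by the two cliques $Z$ and $\{a_0,\dots,a_d,b_0,\dots,b_d\}$. So there is no stable set of size three.

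A solution has at most one vertex in each of $K_1,K_2,Z$. The only pairs between $K_1$ and $K_2$ that are not $(+,+)$-edges are $a_iu_t$, $u_tv_t$ and $v_tb_j$. Choosing $u_t$ or $v_t$ forces $z_k$ if $k\ge1$, and it excludes all of $Z$ if $k=0$. This gives the listed sets, and each of them is a solution. ∎

We call $(i,0,i)$ and $(0,i,i)$, for $0\le i\le d$, the *basic* triples. Given an inequality $w\cdot x\le\delta$, let $s(X)=\delta-w(X)$ be its slack at $X$. Put $\varphi_k=w(z_k)$ and $\varphi_0=0$, and define

$$e(t)=s(A_t)-s(M_t)+s(B_t).$$

**Lemma 3.2.** *If $\mathcal T$ contains the basic triples, then every $(i,j,k)\in\mathcal T$ satisfies*

$$\varphi_i+\varphi_j-\varphi_k=e(i,j,k)-e(i,0,i)-e(0,j,j)+e(0,0,0).\tag{1}$$

*Proof.* The weights of $u_t$ and $v_t$ cancel in $e(t)$, leaving $e(i,j,k)=\delta-w(a_i)-w(b_j)-\varphi_k$. Substitute this in all four terms. ∎

Thus tight solutions can force additions among the coefficients on $Z$. An *addition system* is a pair $\mathcal T^=\subseteq\mathcal T$ such that $\mathcal T^=$ contains the basic triples. Its cone is

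$$C=\{\varphi\in\mathbb R^d\mid \varphi_i+\varphi_j\le\varphi_k\text{ for }(i,j,k)\in\mathcal T,\text{ with equality on }\mathcal T^=\},$$

where again $\varphi_0=0$. The system is *proper* if $0\le\varphi_i\le\varphi_d$ for all $\varphi\in C$ and all $i$. We associate with it the family of solutions

$$\mathcal S=\{A_t,B_t\mid t\in\mathcal T\}\cup\{M_t\mid t\in\mathcal T^=\}.$$

For $\varphi\in C$, let $I(\varphi)$ be the inequality

$$
\sum_{k=1}^d\varphi_kx_{z_k}+\sum_{i=0}^d(\varphi_d-\varphi_i)(x_{a_i}+x_{b_i})
+\sum_{t=(i,j,k)\in\mathcal T}\big[(\varphi_d+\varphi_i-\varphi_k)x_{u_t}+(\varphi_d+\varphi_j-\varphi_k)x_{v_t}\big]\le2\varphi_d .
$$

**Lemma 3.3.** *For a proper addition system, the facets of $P(G(\mathcal T))$ containing $\mathcal S$ are exactly $x(K_1)\le1$, $x(K_2)\le1$, and one facet $I(\varphi)$ for each extreme ray $\mathbb R_{\ge0}\varphi$ of $C$.*

*Proof.* Let $W$ be the cone of valid inequalities that are tight on $\mathcal S$. Since the polytope is full-dimensional, the extreme rays of $W$ are the facets containing $\mathcal S$. Consider the linear map

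$$(\varphi,\lambda_1,\lambda_2)\mapsto I(\varphi)+\lambda_1\,[x(K_1)\le1]+\lambda_2\,[x(K_2)\le1].$$

It is injective, as the coefficients on $Z\cup\{a_0,b_0\}$ show. It suffices to prove that it maps $C\times\mathbb R^2_{\ge0}$ onto $W$.

Let $\varphi\in C$. The slack of $I(\varphi)$ is zero at $A_t$ and $B_t$, and it is $\varphi_k-\varphi_i-\varphi_j\ge0$ at $M_t$. By properness, every coefficient is at most $\varphi_d$, and $\varphi_d\ge0$. So the solutions with at most two vertices also satisfy $I(\varphi)$. Hence $I(\varphi)\in W$. The two clique inequalities belong to $W$ as well.

Conversely, take $w\cdot x\le\delta$ in $W$ and put $\varphi_k=w(z_k)$. Here $e(t)=-s(M_t)$ is nonpositive, and it is zero on $\mathcal T^=$. So (1) gives $\varphi\in C$.

Subtract $I(\varphi)$ from the given inequality. The difference $(w',\delta')$ vanishes on $Z$ and satisfies $w'(X)=\delta'$ for every $X\in\mathcal S$. The basic triples give

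$$w'(a_i)+w'(b_0)=w'(a_0)+w'(b_i)=\delta'\qquad(0\le i\le d).$$

Hence all $a_i$ have a common coefficient $\lambda_1$, all $b_i$ have a common coefficient $\lambda_2$, and $\delta'=\lambda_1+\lambda_2$. Tightness at $A_t$ and $B_t$ now gives $w'(u_t)=\lambda_2$ and $w'(v_t)=\lambda_1$. So the difference is a linear combination of the two clique inequalities.

Finally, $\{a_0,z_d\}$ and $\{b_0,z_d\}$ are solutions, because $(0,d,d)$ and $(d,0,d)$ belong to $\mathcal T$. Both are tight for $I(\varphi)$. Their slacks in $w\cdot x\le\delta$ are therefore $\lambda_2$ and $\lambda_1$, which must be nonnegative. ∎

**Theorem 3.4.**

(a) *For every $c\in\mathbb Z^p$ there is a claw-free bidirected graph with stability number two and $O(\sum_i\log(|c_i|+2))$ vertices, one of whose facets has the coefficients $c_1,\dots,c_p$ at $p$ distinct vertices.*

(b) *Let $Q\subseteq[0,1]^p$ be a nonempty polytope given by inequalities with integer data. One can construct in polynomial time a proper addition system with the following property. Apart from the two clique inequalities, the facets of $P(G(\mathcal T))$ containing $\mathcal S$ correspond bijectively to the vertices of $Q$, by*

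$$[\,w\cdot x\le\delta\,]\ \mapsto\ \big(w(z_2),\dots,w(z_{p+1})\big)/w(z_1).$$

*Proof.* (a) Consider a sequence $\varphi_1=1,\varphi_2,\dots,\varphi_d$ whose last term is a largest one, and in which each $\varphi_k$ with $k\ge2$ is written as $\varphi_i+\varphi_j$ with $0\le i,j<k$. Binary expansion gives such a sequence with $d=O(\sum_i\log(|c_i|+2))$ that contains $|c_1|,\dots,|c_p|$ in distinct positions. A term can be repeated by adding $\varphi_0=0$ to it.

Let $\mathcal T^=$ consist of the basic triples and the $d-1$ triples used in the sequence. Put $\mathcal T=\mathcal T^=\cup\{(0,0,1)\}$. Then $C$ is the ray spanned by $\varphi$, and the system is proper. The graph has $9d+4$ vertices, and $I(\varphi)$ defines a facet by Lemma 3.3. Its entries are coprime integers because $\varphi_1=1$. Reflections in $Z$ produce the required signs.

(b) Homogenize the inequalities of $Q$, using $\varphi_1$ as the homogenizing variable and $\varphi_2,\dots,\varphi_{p+1}$ as the coordinates. The triples $(0,0,i)$ and $(i,0,1)$ impose $0\le\varphi_i\le\varphi_1$ on these coordinates.

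Rearrange each inequality so that both sides have nonnegative coefficients. Compute both sides by doubling and adding, with one new variable and one triple of $\mathcal T^=$ for each operation. Compare the two results by a triple of the form $(i,0,k)$.

Every variable so far lies between $0$ and $2^L\varphi_1$, for some $L\ge1$ of polynomial size. Append $L$ doublings to obtain a last variable $\varphi_d=2^L\varphi_1$, and include the basic triples in $\mathcal T^=$. The system is proper. Projection to the first $p+1$ coordinates is an isomorphism from $C$ to the cone over $Q$, so Lemma 3.3 applies. ∎

For $d\ge2$, let $G_d$ denote the graph obtained in (a) from the sequence $\varphi_k=2^{k-1}$, using the triples $(k,k,k+1)$. It has $9d+4$ vertices and a facet in which $z_d$ has the coefficient $2^{d-1}$.

The construction has one more consequence. In an undirected graph with stability number two, deciding whether a vector $y\in\{0,\dots,n\}^V$ is a sum of $\kappa$ stable set vectors is a matching problem: replace each vertex $v$ by a clique of size $y_v$ and find a maximum matching in the complement.

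**Proposition 3.5.** *Given a claw-free bidirected graph with stability number two, a vector $y\in\{0,\dots,n\}^V$ and an integer $\kappa\le n$, it is NP-complete to decide whether $y$ is a sum of $\kappa$ solution vectors.*

*Proof.* Membership in NP is clear. Let $\mathcal T\subseteq\{1,\dots,d\}^3$ be an instance of three-dimensional matching. In $G(\mathcal T)$, put $y=0$ on $a_0,b_0$ and $y=1$ on the rest of $K_1\cup K_2$. Let $y(z_k)$ be one more than the number of triples with third entry $k$, and let $\kappa=d+|\mathcal T|$.

Since $y(K_1)=y(K_2)=\kappa$, each summand is of the form $A_t$, $M_t$ or $B_t$. To cover $u_t$ and $v_t$ once, we must use either $M_t$ or both $A_t$ and $B_t$. The sum equals $y$ exactly when the triples treated in the second way form a perfect three-dimensional matching. ∎

## 4 Bounding the coefficients

Let $\gamma(n)$ be the largest absolute value of a facet coefficient of $P(G)$, over all closed graphs $G$ with at most $n$ vertices and $\alpha(G)\le2$.

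**Theorem 4.1.** *For $n\ge22$,*

$$2^{(n-21)/9}\le\gamma(n)\le 11^{4n}.$$

The lower bound is given by $G_d$ with $d=\lfloor(n-4)/9\rfloor$. In the rest of the section we prove the upper bound.

A solution may have $\Theta(n)$ vertices, so a direct use of Hadamard's inequality gives only $2^{O(n\log n)}$. We instead introduce $O(n)$ auxiliary quantities such that the weight of any solution is a signed sum of boundedly many of them. Bounding determinants through short linear computations is an idea of Morgenstern [10].

By reflection, assume that $G$ is pure, and fix a weight vector $w$. Put $f(v)=w(D(v))$. The *children* of $v$ are the maximal elements of $D(v)\setminus\{v\}$. By Lemma 2.1 there are at most two. If each of $y_1,\dots,y_{m-1}$ has the next term of $y_1,\dots,y_m$ as its only child, then

$$w(y_1)+\dots+w(y_m)=f(y_1)-f(y_m)+w(y_m).\tag{2}$$

Starting from $v$, move to the unique child for as long as there is exactly one. Let $r(v)$ be the vertex where this process stops.

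**Lemma 4.2.** *If $p$ and $q$ are incomparable vertices of one solution, then $D(q)\setminus D(p)$ is a chain.*

*Proof.* Every element of this set lies in the solution and is incomparable with $p$. Apply Lemma 2.1. ∎

A *branch* is an ordered pair $\beta=(y,o)$ consisting of the two children of some vertex. There are at most $2n$ branches. Suppose that $r(y)$ has two children and that one of them, $y'$, lies in $D(y)\setminus D(o)$. By Lemma 4.2 the other child $o'$ does not. In this case we call $\beta^+=(y',o')$ the *successor* of $\beta$. Define

$$g(\beta)=f(y)-f(r(y))+w(r(y))+g(\beta^+),\tag{3}$$

omitting the last term if there is no successor. The recursion terminates because $y'\prec y$. We say that $w(y)$, $f(y)$ and $g(y,o)$ are *attached* to $y$.

**Lemma 4.3.** *For each solution $X$, the weight $w(X)$ is a signed sum of at most nine values of $w$, $f$ and $g$, all attached to vertices of $X$. The choice of the terms does not depend on $w$.*

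*Proof.* If $X$ is empty or has a single maximal element, the claim is immediate. Otherwise it has exactly two maximal elements $p,q$. Write the chain $D(q)\setminus D(p)$ as $y_1\succ\dots\succ y_m$. Then

$$w(X)=f(p)+w(y_1)+\dots+w(y_m).$$

For $i<m$, the vertex $y_{i+1}$ is a child of $y_i$, since any vertex strictly between them would also belong to the chain. Let $i_1<\dots<i_h$ be the indices $i<m$ for which $y_i$ has two children. If there are none, (2) finishes the proof.

Otherwise let $o_l$ be the child of $y_{i_l}$ other than $y_{i_l+1}$. It is incomparable with $y_{i_l+1}$, so it lies outside the chain and hence in $D(p)$. Put $\beta_l=(y_{i_l+1},o_l)$.

For $l<h$ we have $r(y_{i_l+1})=y_{i_{l+1}}$. The child $y_{i_{l+1}+1}$ of this vertex lies in $D(y_{i_l+1})$. It does not lie in $D(o_l)$, because $D(o_l)\subseteq D(p)$. Therefore $\beta_l^+=\beta_{l+1}$. By (2) and (3),

$$\sum_{i=i_1+1}^{i_h}w(y_i)=g(\beta_1)-g(\beta_h).$$

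The initial part $y_1,\dots,y_{i_1}$ and the final part $y_{i_h+1},\dots,y_m$ each take three terms by (2). The total is $1+2+3+3=9$. ∎

*Proof of the upper bound in Theorem 4.1.* Fix a facet. Treat $\delta$ and all the values of $w$, $f$ and $g$ as unknowns. Their number $N$ is at most $4n+1$. Impose the following homogeneous equations:

1. equation (3) for each branch;
2. $f(v)=w(v)+w(D(v)\setminus\{v\})$ for each vertex $v$;
3. $w(X)=\delta$ for each solution $X$ on the facet.

In the last two groups, replace the weight of the solution $D(v)\setminus\{v\}$ or $X$ by its expression from Lemma 4.3. Each row of the system is then integral and has $\ell_1$-norm at most $11$.

The expression for $D(v)\setminus\{v\}$ involves only quantities attached to vertices strictly below $v$. By induction along $\preceq$, the first two groups therefore determine $f$ and $g$ from $w$ and give them their intended values. The third group then says that $(w,\delta)$ is a multiple of the facet inequality. Hence the system has rank $N-1$.

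Choose $N-1$ independent rows. Their signed maximal minors form a nonzero integral solution. By Hadamard's inequality, its entries have absolute value at most $11^{N-1}\le11^{4n}$. Its $w$-part is a nonzero integer multiple of the coefficient vector of the facet. ∎

We do not know whether the bound $2^{O(n)}$ holds for claw-free bidirected graphs of larger stability number.

## 5 Counting the rounds of Chvátal cuts

We finally show that the large facet of $G_d$ cannot be derived quickly from inequalities with small coefficients.

**Theorem 5.1.** *Let $d\ge2$ and $\Delta\ge1$. Let $R\supseteq P(G_d)$ be a polyhedron defined by inequalities whose left sides have integer coefficients of absolute value at most $\Delta$. Then at least*

$$\frac{d-1-\lceil\log_2\Delta\rceil}{6}$$

*rounds are needed to obtain $P(G_d)$ from $R$. In particular, the Chvátal rank of $G_d$ is at least $(n-13)/54$, where $n=9d+4$.*

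As in [2] and [14], we construct points outside the polytope that survive successive rounds.

For $0\le i\le d-2$, put $k=d-1-i$. Let $\mathcal L_i$ consist of the twelve solutions $A_t,M_t,B_t$ belonging to the four triples

$$(k,k,k+1),\qquad(k,0,k),\qquad(0,k,k),\qquad(0,0,0).$$

For $1\le m\le d-1$ and $0\le i<m$, define

$$\mu_{m,i}=2^i(5/4)^{m-1-i},\qquad N_m=12\sum_{i<m}\mu_{m,i},\qquad
x^m=\frac1{N_m}\Big(\chi^{\{z_d\}}+\sum_{i<m}\mu_{m,i}\sum_{X\in\mathcal L_i}\chi^X\Big).$$

Summing the geometric series gives $N_m<12\cdot2^{m-1}\cdot\frac83=2^{m+4}$.

Let $w\cdot x\le\delta$ be valid for $P(G_d)$, with slack function $s$. Put

$$\sigma_i=\sum_{X\in\mathcal L_i}s(X),\qquad\Lambda_m=\sum_{i<m}\mu_{m,i}\sigma_i.$$

These numbers are nonnegative, and

$$w\cdot x^m-\delta=\frac{w(z_d)-\Lambda_m}{N_m}.\tag{4}$$

For the facet of $G_d$ found in Section 3, all $\sigma_i$ vanish and $w(z_d)>0$. Hence no $x^m$ belongs to $P(G_d)$.

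**Lemma 5.2.** *If $w$ is integral and the valid inequality $w\cdot x\le\delta$ is violated by $x^m$, then $w(z_d)>2^{m-1}$.*

*Proof.* Put $\psi_i=w(z_{d-i})$. Lemma 3.2 gives $|\psi_i-2\psi_{i+1}|\le\sigma_i$. By telescoping and (4),

$$|\psi_0-2^m\psi_m|\le\sum_{i<m}2^i\sigma_i\le\Lambda_m<\psi_0.$$

Thus $0<2^m\psi_m<2\psi_0$. Since $\psi_m$ is an integer, $\psi_0>2^{m-1}$. ∎

**Lemma 5.3.** *Suppose that $m+6\le d-1$. If a polyhedron contains $P(G_d)$ and $x^m$, then its Chvátal closure contains $P(G_d)$ and $x^{m+6}$.*

*Proof.* Let $w$ be integral, let $w\cdot x\le\beta$ be valid for the polyhedron, and put $\delta=\lfloor\beta\rfloor$. Then $w\cdot x\le\delta$ is valid for $P(G_d)$. Suppose that $x^{m+6}$ violates it.

Lemma 5.2 gives $w(z_d)>2^{m+5}$. By (4) and the definition of the weights $\mu$,

$$w(z_d)>\Lambda_{m+6}\ge(5/4)^6\Lambda_m\ge2\Lambda_m.$$

Applying (4) to $x^m$, we obtain

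$$w\cdot x^m-\delta>\frac{w(z_d)}{2N_m}>1.$$

Hence $w\cdot x^m>\beta$, a contradiction. ∎

*Proof of Theorem 5.1.* Put $m_0=1+\lceil\log_2\Delta\rceil$. If $m_0>d-1$, there is nothing to prove. Otherwise Lemma 5.2 shows that $x^{m_0}$ satisfies every defining inequality of $R$. By Lemma 5.3, the point $x^{m_0+6\ell}$ survives $\ell$ rounds whenever $m_0+6\ell\le d-1$. This point lies outside $P(G_d)$. So if $\ell$ rounds suffice, then $m_0+6\ell\ge d$, which is the stated bound. The last assertion is the case $\Delta=1$. ∎

For $\Delta=2^{n/18}$ the bound is still $\Omega(n)$. By Lemmas 2.2 and 2.3, the underlying graph of the same $G_d$ has coefficients of absolute value at most $2$ and Chvátal rank $O(\log n)$.

## References

[1] Alon, N. and Vũ, V. H. (1997), "Anti-Hadamard matrices, coin weighing, threshold gates, and indecomposable hypergraphs," *J. Combin. Theory Ser. A*, **79**, 133–160.

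[2] Chvátal, V., Cook, W. and Hartmann, M. (1989), "On cutting-plane proofs in combinatorial optimization," *Linear Algebra Appl.*, **114/115**, 455–499.

[3] De Loera, J. A. and Onn, S. (2006), "All linear and integer programs are slim 3-way transportation programs," *SIAM J. Optim.*, **17**, 806–821.

[4] Eisenbrand, F., Oriolo, G., Stauffer, G. and Ventura, P. (2008), "The stable set polytope of quasi-line graphs," *Combinatorica*, **28**, 45–67.

[5] Giles, R. and Trotter, L. E. (1981), "On stable set polyhedra for $K_{1,3}$-free graphs," *J. Combin. Theory Ser. B*, **31**, 313–326.

[6] Gomory, R. E. (1969), "Some polyhedra related to combinatorial problems," *Linear Algebra Appl.*, **2**, 451–558.

[7] Johnson, E. L. and Padberg, M. W. (1982), "Degree-two inequalities, clique facets, and biperfect graphs," *Ann. Discrete Math.*, **16**, 169–187.

[8] Liebling, T. M., Oriolo, G., Spille, B. and Stauffer, G. (2004), "On non-rank facets of the stable set polytope of claw-free graphs and circulant graphs," *Math. Methods Oper. Res.*, **59**, 25–35.

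[9] Minty, G. J. (1980), "On maximal independent sets of vertices in claw-free graphs," *J. Combin. Theory Ser. B*, **28**, 284–304.

[10] Morgenstern, J. (1973), "Note on a lower bound of the linear complexity of the fast Fourier transform," *J. ACM*, **20**, 305–306.

[11] Nakamura, D. and Tamura, A. (1998), "On the maximum weight stable set problem and its extension for claw-free graphs," *IPSJ SIG Notes, Algorithms*, **61-3**.

[12] Nakamura, D. and Tamura, A. (2001), "A revision of Minty's algorithm for finding a maximum weight stable set of a claw-free graph," *J. Oper. Res. Soc. Japan*, **44**, 194–204.

[13] Pêcher, A. and Wagler, A. K. (2010), "On facets of stable set polytopes of claw-free graphs with stability number 3," *Discrete Math.*, **310**, 493–498.

[14] Rothvoß, T. and Sanità, L. (2017), "0/1 polytopes with quadratic Chvátal rank," *Oper. Res.*, **65**, 212–220.

[15] Sewell, E. C. (1996), "Binary integer programs with two variables per inequality," *Math. Programming*, **75**, 467–476.
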